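# The Least Variance of Nonanticipative Finite Difference Estimators for Dissipative Diffusions: The Ergodic Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative of an ergodic cost is often estimated by simulating the system at two parameter values a distance $\delta$ apart, with correlated noises. We determine the least asymptotic variance of such an estimator, up to factors which do not depend on $\delta$. The infimum is over all nonanticipative couplings of the noises, and the variance is the worst over a class of smooth costs. The systems are diffusions with smooth Lipschitz coefficients and bounded noise, dissipative at large distances. The noise is either nondegenerate, or nondegenerate on a block of coordinates and a function of that block only, the other coordinates being contractive. The parameter may enter both the drift and the noise. The answer is the value of a convex control problem for the variational equation of the unperturbed system. It follows that the least variance is always $O(1/\delta)$, and that it is bounded if and only if a certain linear-quadratic problem has finite value. In one dimension its order is that of a truncated second moment of the pathwise derivative. For gradient systems with nondegenerate critical points and a perturbation which tilts the two lowest wells, its exponent tends to $-1$ as the noise becomes small.

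**Key words:** sensitivity analysis, Monte Carlo methods, finite differences, common random numbers, coupling of diffusions, likelihood ratio method, ergodic control.

**AMS #:** 65C05, 60J60, 93E20

## 1. Introduction

Optimizing a stochastic system by simulation requires good estimators of the derivative of its long run cost. Kushner and Yang [1] developed a likelihood ratio estimator for this problem and compared it numerically with finite differences driven by a common noise. Finite differences seemed better for linear systems and were worse for a nonlinear oscillator. They closed by noting that no general rule for the choice was known. One obstacle is that the two simulations can be correlated in a great many ways, and the failure of one way says nothing about the others. This paper finds the order of the best variance over all ways which do not look into the future.

Consider the diffusion
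$$dx=b(x,\alpha)dt+\sigma(x,\alpha)dw,\qquad x\in R^r,\ w\in R^d,\tag{1.1}$$
with generator $\mathcal L^\alpha$ and invariant measure $\mu(\alpha)$. Precise conditions are in Section 2. We want the derivative of $\langle\mu(\alpha),k\rangle$ at $\alpha=0$.

A *scheme* is a pair $w^+,w^-$ of Wiener processes with respect to one common filtration. Their correlation may depend on the past in any manner. Common noise, reflection and sticky couplings are examples. Let $x^\pm$ solve (1.1) with $\alpha=\pm\delta/2$, noise $w^\pm$ and $x^\pm(0)=0$. The estimator is
$$Y_T(k)=\frac1{\delta T}\int_0^T[k(x^+(t))-k(x^-(t))]dt.\tag{1.2}$$
Let $\mathcal K$ be the set of costs $k=\text{const}-\mathcal L^0\varphi$, where $\varphi\in C^3$ has partial derivatives of orders one to three bounded by $1$. It contains a positive multiple of every cost with three bounded continuous derivatives (Lemma 3.2). The *least variance* is
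$$V(\delta)=\inf_{\text{schemes}}\ \sup_{k\in\mathcal K}\ \limsup_{T\to\infty}\,T\operatorname{Var}Y_T(k).\tag{1.3}$$

On a finite time interval, common noise gives bounded variance for smooth problems [2], [3]. The ergodic case is different. Assaraf, Jourdain, Lelièvre and Roux [4] gave sufficient conditions for the pathwise derivative to have bounded moments, and Monmarché [5] studied $L^p$ contraction under common noise. Darshan, Eberle and Stoltz [6] treated additive nondegenerate noise. They obtained bounded variance when the drift is everywhere contractive. When it is contractive only at large distances, they obtained $O(1/\delta)$ from a discrete time form of the sticky coupling of [7]. These results concern particular schemes. Optimal nonanticipative couplings on a finite interval are studied in [8], [9], where common noise is shown to be optimal for classes of scalar equations.

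To describe our result, write
$$\operatorname{Av}X=\limsup_{T\to\infty}\frac1TE\int_0^TX(t)dt.$$
Let $x(\cdot)$ be a stationary solution of (1.1) with $\alpha=0$, and consider the controlled variational equation
$$dv=[b_xv+b_\alpha+u]dt+[\sigma_xv+\sigma_\alpha+\sigma A]dw.\tag{1.4}$$
The coefficients are evaluated at $(x(t),0)$, and $\sigma_xv$ is the derivative of $\sigma$ in the direction $v$. A *control* consists of a square integrable $v(0)$ and progressive processes $A$ and $u$. Here $A$ is an antisymmetric $d\times d$ matrix, and $u$ acts only on the coordinates which carry noise. Define
$$\Gamma(\delta)=\inf\operatorname{Av}\big[\,|v|^2+|A|^2+|u|/\delta\,\big].\tag{1.5}$$
Let $\Gamma(0)$ be the infimum of $\operatorname{Av}[|v|^2+|A|^2]$ over the controls with $u=0$. Our main result is that, under (A2.1)–(A2.3) and for small $\delta$,
$$C^{-1}[1+\Gamma(\delta)]\le 1+V(\delta)\le C[1+\Gamma(\delta)].\tag{1.6}$$

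With $A=0$ and $u=0$, the process $v$ is the usual pathwise derivative. Thus (1.6) says that only two devices can improve on it. One can rotate the noise, at a quadratic price. One can also remove part of the separation of the paths, at a linear price with the large coefficient $1/\delta$. Problem (1.5) has linear dynamics and a convex cost, and $\delta$ appears only in that coefficient.

Section 2 shows that an error in the drift can be removed by a coupling whose cost is linear in the error. It uses concave functions of the distance, as in [7], [10]. Section 3 gives the ergodic properties and expresses the variance of a scheme through the separation of its paths. Section 4 is the main step. It transfers controls between the linear and nonlinear problems, losing only a constant factor. Two of its ingredients are known: antisymmetric variations of a Wiener process are the tangent processes of [11], and feedback followed by a Girsanov transformation is familiar from [12]. Section 5 proves (1.6), the criterion $\Gamma(0)<\infty$ for bounded variance, and a formula for $r=1$. Section 6 treats systems with several wells. Section 7 returns to the question raised in [1].

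The analysis is in continuous time. Couplings which look ahead, or which use more than two paths, are not covered. The near-optimal schemes are built from near-optimal controls for (1.5), and no claim is made about the work needed to compute them.

## 2. Assumptions and Stability

Write $x=(x_1,x_2)$ with $x_2\in R^d$, where $x_1$ is absent if $d=r$. Split other vectors in the same way, and put $\Pi x=(0,x_2)$. A prime denotes transposition, and $|\cdot|$ is the Euclidean norm of a vector or matrix. The positive constants $C,c$ may depend on the model, but not on $\delta$, the scheme or the control. The following conditions are to hold for $|\alpha|\le1$.

**A2.1.** *$b$ and $\sigma$ are smooth in $(x,\alpha)$, and each derivative of order at least one is bounded. The first $r-d$ rows of $\sigma$ vanish. The remaining block $\sigma_2$ depends only on $(x_2,\alpha)$, and $\sigma_2$, $\sigma_2^{-1}$ are bounded.*

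**A2.2.** *For some $m>0$ and all $x,e_1$, we have $e_1'[b_1(x_1+e_1,x_2,\alpha)-b_1(x,\alpha)]\le-m|e_1|^2$.*

**A2.3.** *There are a symmetric matrix $S>0$ and $R_0<\infty$ such that $e'S[b(x+e,\alpha)-b(x,\alpha)]\le-m|e|^2$ for all $x$ and $|e|\ge R_0$.*

**Remark on the assumptions.** (A2.2) is void for nondegenerate noise. The conditions also cover second order systems $\ddot q=-\dot q-Kq+f(q,\dot q,\alpha)+\sigma_2(\alpha)\dot w$, where $K$ is symmetric positive definite and $f$ is bounded with bounded derivatives. To see this, take $x_1=q$ and $x_2=q+\dot q$. The Van der Pol example of [1] is excluded by the growth of its coefficients.

We say that a process *has drift at most $f$* if it is a local martingale plus a time integral with integrand at most $f$. For nonnegative processes we integrate such bounds by localization and Fatou's lemma, without further comment.

By (A2.1), (A2.2) and Young's inequality, we can fix $M$ so large that, for all $x,e,\alpha$,
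$$2e'[b(x+e,\alpha)-b(x,\alpha)-M\Pi e]+4|\sigma(x+e,\alpha)-\sigma(x,\alpha)|^2\le-m|e|^2.\tag{2.1}$$
The same then holds with $b_xe$ and $\sigma_xe$ in place of the two differences. By (A2.3), $\mathcal L^\alpha(x'Sx)\le C-c|x|^2$. Hence, for bounded stopping times $\tau$,
$$\sup_tE|x(t)|^2\le C(1+E|x(0)|^2),\qquad E|x(\tau)|^2\le C(E|x(0)|^2+E\tau).\tag{2.2}$$

**Theorem 2.1.** *Assume* (A2.1)–(A2.3). *Let*
$$d\hat y=[b(\hat y,\alpha)+u]dt+\sigma(\hat y,\alpha)d\hat w,$$
*where $u=\Pi u$ is progressive. Let $y(0)$ and $\iota>0$ be given. After adjoining an independent scalar Wiener process, there is a solution $y$ of* (1.1), *driven by a Wiener process $w$ of the same filtration, such that $e=y-\hat y$ satisfies*
$$\operatorname{trace}\,d\langle w-\hat w\rangle/dt\le C|e|,\tag{2.3}$$
$$E|e(t)|\le C\exp(-ct)E|e(0)|+C\int_0^t\exp(-c(t-s))E|u(s)|ds+C\iota.\tag{2.4}$$
*The constants do not depend on $\alpha$ or $\iota$.*

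**Proof.** We omit $\alpha$. Let $w_0$ be the adjoined process, and put
$$\gamma=\kappa(|e_2|^2+|e_2|+\iota)^{-1/2},\qquad g=\gamma\sigma_2(y_2)^{-1}e_2,\qquad dw=(I-gg')^{1/2}d\hat w+g\,dw_0.$$
The constant $\kappa$ is chosen so that $|g|\le1/2$. The resulting equation for $y$ has Lipschitz coefficients, and $w$ is a Wiener process by Lévy's theorem. We have $dw-d\hat w=g\,d\beta$, where
$$d\beta=dw_0-g'd\hat w/(1+\sqrt{1-|g|^2}).$$
Since $|g|^2\le C|e_2|$, this gives (2.3). Moreover,
$$de_2=[b_2(y)-b_2(\hat y)-u_2]dt+[\sigma_2(y_2)-\sigma_2(\hat y_2)]d\hat w+\gamma e_2\,d\beta.$$

For fixed $\iota$, the noise coefficients are $O(|e_2|)$. So Itô's formula applies to $|e_2|$ with no local time, as is seen by approximating it by $(|e_2|^2+1/n)^{1/2}$. The last noise term is parallel to $e_2$ and gives no Itô correction. Thus $|e_2|$ has drift at most $C|e|+|u|$. Its quadratic variation rate is at least that of its $dw_0$ term, namely $\gamma^2|e_2|^2$.

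By (A2.2), $d|e_1|/dt\le-m|e_1|+C|e_2|$. For large fixed $\lambda$, the process $\rho=\lambda|e_1|+|e_2|$ therefore has drift at most $-c\rho+C_1|e_2|+|u|$. Its quadratic variation rate is at least
$$\gamma^2|e_2|^2\ge\kappa^2(|e_2|-\iota)/(1+\rho).$$
Define $\Phi$ by $\Phi(0)=0$ and $\Phi_\rho=\exp[-C_1\kappa^{-2}(1+\rho)^2]$. The second order term in Itô's formula cancels $C_1|e_2|$, and $\Phi(\rho)$ has drift at most
$$-c\rho\,\Phi_\rho(\rho)+|u|+C\iota.\tag{2.5}$$

To handle large $e$, let $|e|_S^2=e'Se$. Let $\psi$ be smooth and convex, zero on $[0,R]$ and of slope one on $[R+1,\infty)$. The noise coefficients of $e$ are bounded. By (A2.3), for large fixed $R$ the process $\psi(|e|_S)$ has drift at most
$$-c|e|I_{\{|e|_S\ge R+1\}}+CI_{\{R\le|e|_S\le R+1\}}+C|u|.$$
Combining this with (2.5), we see that for large $C_2$ the process $\Psi=\psi(|e|_S)+C_2\Phi(\rho)$ has drift at most $-c|e|+C(|u|+\iota)$. Since $c|e|\le\Psi\le C|e|$, (2.4) follows. Q.E.D.

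## 3. Ergodic Properties and the Variance of a Scheme

Let $P_t^\alpha$ be the semigroup of (1.1), and $P_t=P^0_t$.

**Lemma 3.1.** *Assume* (A2.1)–(A2.3). *The invariant measure $\mu(\alpha)$ is unique, has bounded second moments and is weakly continuous in $\alpha$. If $g$ has Lipschitz constant $1$, then*
$$\operatorname{Lip}(P_t^\alpha g)\le C\exp(-ct).\tag{3.1}$$
*With $\bar g=\langle\mu(\alpha),g\rangle$, there is a continuous $\phi$ with $|\phi(x)|\le C(1+|x|)$ such that*
$$\phi(x(t))+\int_0^t[g(x(s))-\bar g]ds\tag{3.2}$$
*is a martingale. If $x(0)=0$, then $\operatorname{Var}\int_0^Tg(x(s))ds\le C(1+T)$.*

**Proof.** For (3.1), use Theorem 2.1 with $u=0$ and let $\iota\to0$. The Liapunov bound gives existence of $\mu(\alpha)$ and the moment bound, and (3.1) gives uniqueness. Tightness and uniqueness give weak continuity. Take $\phi=\int_0^\infty(P_t^\alpha g-\bar g)dt$, which converges by (3.1). The Markov property shows that (3.2) is a martingale. By (2.2), its increments over unit intervals have bounded second moments, and the variance bound follows. Q.E.D.

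**Lemma 3.2.** *Assume* (A2.1)–(A2.3). *If $k\in C^3$ has bounded derivatives of orders one to three, then a positive multiple of $k$ is in $\mathcal K$.*

**Proof.** Let $\|f\|_j$ be the supremum norm of the $j$th derivative. We claim that, for some $t$,
$$\|P_tf\|_j\le\tfrac12\|f\|_j+C\sum_{1\le i<j}\|f\|_i,\qquad j=2,3.\tag{3.3}$$
Let $\chi$ be smooth and compactly supported, with $\chi(e)=e$ near $0$. For a unit vector $e$, let $x^\theta$ solve (1.1) from $x+\theta e$, with the added drift $-M\Pi\chi(x^\theta-x^0)$. By Girsanov's theorem,
$$P_tf(x+\theta e)-P_tf(x)=E[f(x^\theta(t))-P_tf(x)]L^\theta,$$
where $L^\theta$ is the density which removes that drift. The $\theta$-derivatives of $x^\theta(t)$ and $L^\theta$ have moments bounded uniformly in $x$, and $\operatorname{Var}f(x^0(t))\le C_t\|f\|_1^2$.

Differentiate $j$ times at $\theta=0$. The only term containing the $j$th derivative of $f$ is bounded by $\|f\|_jE|\partial_\theta x^\theta(t)|^j$. By (2.1), this expectation is at most $\exp(-jmt/2)$. Taking $t$ large proves (3.3).

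By (3.1), (3.3) and induction on $j$, $\|P_sk\|_j$ decays exponentially for $j=1,2,3$. Hence $\varphi=\int_0^\infty(P_sk-\bar k)ds$ has three bounded continuous derivatives, and $k=\bar k-\mathcal L^0\varphi$. Q.E.D.

By the representation theorem [13, Theorem 3.4.2], any scheme can be written, on an extension of its space, as $dw^\pm=\Lambda^\pm dW$. Here $W$ is a Wiener process and $\Lambda^\pm(\Lambda^\pm)'=I$. Put
$$D=x^+-x^-,\qquad J=\operatorname{Av}\big[\,|D|^2\wedge1+|\Lambda^+-\Lambda^-|^2\big].$$
Let $V_s$ denote the supremum in (1.3) for this scheme.

**Theorem 3.1.** *Assume* (A2.1)–(A2.3). *For small $\delta$ and every scheme,*
$$c(\delta^2+J)\le\delta^2(1+V_s)\le C(\delta^2+J).$$

**Proof.** Let $k=\text{const}-\mathcal L^0\varphi\in\mathcal K$. The functions $g^\pm=(\mathcal L^{\pm\delta/2}-\mathcal L^0)\varphi/\delta$ have Lipschitz constants at most $C$. Put $Z^\pm=\sigma(x^\pm,\pm\delta/2)\Lambda^\pm$ and
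$$N_\varphi=\varphi_x(x^+)'Z^+-\varphi_x(x^-)'Z^-.$$
By Itô's formula,
$$\delta TY_T(k)=\int_0^TN_\varphi dW-\varphi(x^+(T))+\varphi(x^-(T))+\delta\int_0^T[g^+(x^+)-g^-(x^-)]dt.$$
Lemma 3.1 and (2.2) yield
$$\Big|\delta\big(\limsup_TT\operatorname{Var}Y_T(k)\big)^{1/2}-(\operatorname{Av}|N_\varphi|^2)^{1/2}\Big|\le C\delta.\tag{3.4}$$
Since $|N_\varphi|\le C(|D|\wedge1+\delta+|\Lambda^+-\Lambda^-|)$, the upper bound follows.

For the lower bound put $\vartheta=\delta^2(1+V_s)$. By (3.4), $\operatorname{Av}|N_\varphi|^2\le C\vartheta$ for every such $\varphi$. Taking the coordinate functions for $\varphi$ gives $\operatorname{Av}|Z^+-Z^-|^2\le C\vartheta$.

With $\psi$ as in Theorem 2.1, the function $\psi(|D|_S)^2$ has a bounded Hessian. By (A2.3), for some $R_1\ge1$ it has drift at most $-c|D|^2I_{\{|D|\ge R_1\}}+C|Z^+-Z^-|^2$. Thus
$$\operatorname{Av}|D|^2I_{\{|D|\ge R_1\}}\le C\vartheta.\tag{3.5}$$

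Next let $x^j$ be a coordinate of $x_2$, and take $\varphi=\cos(x^j/R_1)$ and $\varphi=\sin(x^j/R_1)$. If $Z_j^\pm$ is the $j$th row of $Z^\pm$, we get
$$\operatorname{Av}|\exp(iD^j/R_1)Z_j^+-Z_j^-|^2\le C\vartheta.$$
Since $|Z_j^+|\ge c$, it follows that $\operatorname{Av}|\exp(iD^j/R_1)-1|^2\le C\vartheta$. Together with (3.5), this gives $\operatorname{Av}|D_2|^2\le C\vartheta$.

By (A2.2), $d|D_1|^2/dt\le-m|D_1|^2+C(|D_2|^2+\delta^2)$, so that $\operatorname{Av}|D|^2\le C\vartheta$. Finally, $|\Lambda^+-\Lambda^-|\le C(|Z^+-Z^-|+|D|+\delta)$. Hence $J\le C\vartheta$. Q.E.D.

## 4. Transfer Between the Linear and Nonlinear Problems

A Taylor expansion alone cannot compare $D$ with $\delta v$, since over an infinite time both may become large. We will compare them over long but finite intervals and then start again. First we put both problems into one form.

Let $W$ be a Wiener process of any finite dimension. A *frame* is a triple $(\Lambda_1,\Lambda_2,Q)$ of progressive matrices with $d$ rows, with $\Lambda_i\Lambda_i'=I$. A *system* is a solution of
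$$\begin{aligned}dx&=b(x,\alpha_*)dt+\sigma(x,\alpha_*)\Lambda_1dW,\\ dz&=[F(x,z)+u]dt+[G(x,z)\Lambda_2+\sigma(x,\alpha_*)Q]dW,\end{aligned}\tag{4.1}$$
with square integrable initial data and progressive $u=\Pi u$. Its *cost* is $\operatorname{Av}[|z|^2+|Q|^2+|u|]$. There are two types.

*Linear type.* Here $\alpha_*=0$, $\Lambda_1=\Lambda_2$, the matrix $Q\Lambda_1'$ is antisymmetric, and
$$F=b_xz+\delta b_\alpha,\qquad G=\sigma_xz+\delta\sigma_\alpha.$$

*Nonlinear type.* Here $\alpha_*=-\delta/2$, $Q=\Lambda_2-\Lambda_1$, and
$$F=b(x+z,\delta/2)-b(x,-\delta/2),\qquad G=\sigma(x+z,\delta/2)-\sigma(x,-\delta/2).$$
In this case $x+z$ solves (1.1) with $\alpha=\delta/2$, noise $\Lambda_2dW$ and added drift $u$. A scheme is a nonlinear system with $u=0$.

For both types $|F|+|G|\le C(|z|+\delta)$, and (2.1) holds for $(F,G)$ as functions of $z$. If $(\bar F,\bar G)$ is also of either type, Taylor's formula gives
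$$|F(x,z)-\bar F(\bar x,z)|+|G(x,z)-\bar G(\bar x,z)|\le C(|x-\bar x|^2+|z|^2+\delta^2).\tag{4.2}$$

Multiplying (1.4) by $\delta$ gives a linear system with frame $(I,I,\delta A)$, whose cost is $\delta^2$ times the average in (1.5). The next lemma is the converse.

**Lemma 4.1.** *Assume* (A2.1)–(A2.3). *A linear system with $x(0)\sim\mu(0)$ and cost $\varepsilon<\infty$ yields a control, adapted to $(x(0),w)$, for which the average in* (1.5) *is at most $\varepsilon/\delta^2$. If $|Q\Lambda_1'|\le1$, then $|\delta A|\le1$.*

**Proof.** Put $dw=\Lambda_1dW$. Then $QdW=Q\Lambda_1'dw+dn$, where the martingale $n$ is orthogonal to $w$. Let $\mathcal G_t$ be generated by $x(0)$ and $w(s)$, $s\le t$. The process $x$ is $\mathcal G_t$-adapted.

Condition the integrated equation for $z$ on $\mathcal G_t$. The integral against $dn$ vanishes, by the martingale representation theorem for $\mathcal G_t$. In the other integrals each integrand is replaced by its optional projection, since $w$ is a Wiener process for the larger filtration. Let $\delta v$, $\delta A$ and $\delta u$ be the projections of $z$, $Q\Lambda_1'$ and the given drift control. They satisfy (1.4), and Jensen's inequality gives both bounds. Q.E.D.

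**Theorem 4.1.** *Assume* (A2.1)–(A2.3). *Let $(\bar x,\bar z,\bar u)$ be a system of either type, with frame $(\bar\Lambda_1,\bar\Lambda_2,Q)$. Put*
$$\ell=\delta^2+|\bar z|^2\wedge1+(|Q|^2+|\bar u|)I_{\{|\bar z|\le1\}},\qquad\varepsilon=\operatorname{Av}\ell.$$
*Let $(\Lambda_1,\Lambda_2,Q)$ be a second frame on the same space, of either type, with $|\Lambda_i-\bar\Lambda_i|\le K_0|Q|$.*

*Then for small $\delta$ there is a system of the type of the second frame whose cost is at most $C\varepsilon$. It has $z(0)=0$, and $x(0)$ has any prescribed square integrable law. Its frame takes only values of the second frame and one value with $Q=0$. The constant $C$ and the bound on $\delta$ depend only on the model and $K_0$.*

**Proof.** Unbarred coefficients belong to the second type. Let $\eta\in(0,1/16)$; it will be fixed in Step 3. Let $B$ be a closed ball of radius $\sqrt\eta$ about a point of the support of $\mu(0)$. Choose a Lipschitz $g$ with $0\le g\le I_B$ and $\langle\mu(0),g\rangle=2p>0$. For small $\delta$, we also have $\langle\mu(-\delta/2),g\rangle>p$. The new system will alternate between *waiting* and *tracking*.

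*Step 1: Waiting.* Use $\Lambda_1=\Lambda_2=[I,0]$, $Q=0$ and $u=-M\Pi z$. By (2.1), $|z|^2$ has drift at most $-m|z|^2/2+C\delta^2$. By concavity, $(|z|^2+\delta^2)^{1/2}$ has drift at most $-c|z|+C\delta$. So for any stopping time $\theta$, and a given initial state,
$$E\int_0^\theta|z|^2dt\le C|z(0)|^2+C\delta^2E\theta,\tag{4.3}$$
$$E\int_0^\theta(|z|^2+|u|)dt\le C(1+|z(0)|^2+\delta E\theta).\tag{4.4}$$
In particular, waiting forever costs at most $C\delta$. This proves the theorem if $\varepsilon>\eta p$. We may therefore suppose that
$$T:=\eta p/\varepsilon\in[1,\delta^{-2}].$$

Let $\theta$ be the first time that $x\in B$ and $|z|\le1$. Before $\theta$ we have $g(x)\le|z|^2$. Stop (3.2) at $\theta\wedge t$, and use (2.2) and (4.3). With $\bar\theta=E(\theta\wedge t)$, this gives
$$p\bar\theta\le C(1+|x(0)|+|z(0)|^2+\delta^2\bar\theta+\bar\theta^{1/2}).$$
Hence, for small $\delta$ and with $C$ depending on $\eta$,
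$$E\theta\le C(1+|x(0)|+|z(0)|^2).\tag{4.5}$$

*Step 2: A good interval of the given system.* Put $X_s=|\bar z(s)|^2\wedge1+\int_s^{s+T}\ell\,dt$. Then $\operatorname{Av}X\le2T\varepsilon=2\eta p$, while $\lim_s Eg(\bar x(s))>p$ by Lemma 3.1. So there is an $s$ with $EX_s<2\eta P\{\bar x(s)\in B\}$.

By Markov's inequality, the event $\{\bar x(s)\in B,\ |\bar z(s)|^2\le1/2\}$ has probability at least $P\{\bar x(s)\in B\}/2$. Condition on this event, and take $s$ as the origin of time. We then have
$$\bar x(0)\in B,\qquad|\bar z(0)|^2\le\tfrac12,\qquad E|\bar z(0)|^2+E\int_0^T\ell\,dt\le4\eta.\tag{4.6}$$

*Step 3: Tracking.* Take any $x(0)\in B$ and $|z(0)|\le1$. Put $\xi=x-\bar x$, $e=z-\bar z$ and $\Sigma=G(x,z)\Lambda_2+\sigma(x,\alpha_*)Q$. On the space of Step 2, solve
$$\begin{aligned}dx&=[b(x,\alpha_*)-M\Pi\xi]dt+\sigma(x,\alpha_*)\Lambda_1dW,\\ dz&=[F(x,z)+\bar u-M\Pi e]dt+\Sigma\,dW.\end{aligned}$$
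Define
$$h=-M\Lambda_1'\sigma_2(x_2,\alpha_*)^{-1}\xi_2,\qquad dW^*=dW+h\,dt,\qquad u=\bar u-M\Pi e-\Sigma h.$$
Then $u=\Pi u$, and $(x,z,u)$ satisfies (4.1) with $W^*$ in place of $W$.

Let $dL=-Lh'dW$ with $L(0)=1$, and let
$$\tau=T\wedge\inf\{t:|\xi|^2+|\bar z|^2\ge1\text{ or }L\notin(1/2,2)\}.$$
Under $dP^*=L(\tau)dP$, the process $W^*$ is a Wiener process up to $\tau$. We make the estimates under $P$, on $[0,\tau]$, where $\ell=\delta^2+|\bar z|^2+|Q|^2+|\bar u|$.

By (2.1) and the closeness of the frames, $|\xi|^2$ has drift at most $-m|\xi|^2/2+C\ell$. Since $|\bar z|\le1$, the process $|\bar z|^2$ has drift at most $C\ell$. Put $\ell_1=\ell+|\xi|^2$. By (4.6) and $|\xi(0)|^2\le4\eta$,
$$E(|\xi(\tau)|^2+|\bar z(\tau)|^2)+E\int_0^\tau\ell_1dt\le C\eta.\tag{4.7}$$
Also $E|L(\tau)-1|^2\le4E\int_0^\tau|h|^2dt\le C\eta$. Thus $P\{\tau<T\}\le C\eta$, with $C$ independent of $\eta$. Fix $\eta$ so that this is at most $1/2$. Then
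$$P^*\{\tau=T\}\ge1/4.\tag{4.8}$$

*Step 4: The cost of tracking.* Since $u$ is charged linearly, we need a bound on the integral of $|e|$ itself. Let $\zeta^2=|\xi|^2+|\bar z|^2+\delta^2$, so that $\zeta^2\le\ell_1\wedge2$. By (4.2) and the closeness of the frames,
$$\begin{aligned}de={}&[F(x,z)-F(x,\bar z)-M\Pi e+O(\zeta^2)]dt\\&+[(G(x,z)-G(x,\bar z))\Lambda_2+O(\zeta^2+\zeta|Q|)]dW.\end{aligned}$$
Here it is essential that the two frames have the same $Q$.

By (2.1), $|e|^2$ has drift at most $-m|e|^2/2+C\zeta^2\ell_1$. The pair $(\xi,\bar z)$ has quadratic variation rate at most $C\ell_1$, and $\zeta^2$ has drift at most $C\ell$. So $\zeta^4$ has drift at most $C\zeta^2\ell_1$.

Put $R=(|e|^2+\zeta^4)^{1/2}$. Then $R\ge\zeta^2$ and $|e|^2/R\ge|e|-\zeta^2$. By concavity of the square root, $R$ has drift at most
$$\frac{-m|e|^2/2+C\zeta^2\ell_1}{2R}\le-\frac m4|e|+C\ell_1.$$
Since $|e(0)|\le2$, (4.7) now gives
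$$E|e(\tau)|^2+E\int_0^\tau(|e|^2+|e|)dt\le C.$$
We have $|z|^2\le2|e|^2+2\ell$. Since $|h|\le C|\xi|\le C$, we also have $|u|\le C(|e|+\ell_1)$. As $L(\tau)\le2$, it follows that
$$E^*\Big[|z(\tau)|^2+\int_0^\tau(|z|^2+|Q|^2+|u|)dt\Big]\le C.\tag{4.9}$$

*Step 5: Repetition.* A *cycle* consists of tracking under $P^*$ until $\tau$, followed by waiting until $\theta$. Under $P^*$ the process $x$ solves (1.1), so (2.2) gives $E^*|x(\tau)|^2\le C(1+T)\le C\delta^{-2}$. By (4.5) and (4.9), the expected wait is at most $C/\delta$. By (4.4) and (4.9), the expected total cost of a cycle is at most $C$, uniformly in its initial state.

Begin with one waiting period, and then run cycles, each on a fresh copy of its probability space. The law of a cycle depends measurably on its initial state, so the Ionescu Tulcea theorem defines the whole process. Use the filtration generated by the completed periods and the current period up to the present time. The driving processes, with $W^*$ used during tracking, join into a Wiener process by Lévy's theorem.

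Let $n(t)$ be the number of cycles begun by time $t$. By (4.8), each has conditional probability at least $1/4$ of lasting $T$ or longer, and at most $1+t/T$ of them can do so. Hence $En(t)\le4(1+t/T)$. So the process is defined for all time, and its cost is at most $C/T\le C\varepsilon$. Q.E.D.

## 5. The Order of the Least Variance

It is useful to have a truncated form of (1.5) as well:
$$\hat\Gamma(\delta)=\inf\operatorname{Av}\big[\,|v|^2\wedge\delta^{-2}+(|A|^2+|u|/\delta)I_{\{|v|\le1/\delta\}}\big]\le\Gamma(\delta).$$
We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\delta$.

**Theorem 5.1.** *Assume* (A2.1)–(A2.3). *Then*
$$1+V(\delta)\asymp1+\Gamma(\delta)\asymp1+\hat\Gamma(\delta).$$

**Proof.** *From a scheme to a control.* A scheme is a nonlinear system with frame $(\Lambda^-,\Lambda^+,Q)$, where $Q=\Lambda^+-\Lambda^-$. For this system, $\operatorname{Av}\ell\le\delta^2+J$. Adjoin $d$ independent components to $W$, pad the frame with zeros, and put
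$$\Lambda=\big[\tfrac12(\Lambda^++\Lambda^-),\ \tfrac12(QQ')^{1/2}\big].$$
The parallelogram identity gives $\Lambda\Lambda'=I$. Also $|\Lambda-\Lambda^\pm|\le|Q|$, and
$$Q\Lambda'=\tfrac12[\Lambda^+(\Lambda^-)'-\Lambda^-(\Lambda^+)']$$
is antisymmetric. So $(\Lambda,\Lambda,Q)$ is a frame of linear type. Theorem 4.1 and Lemma 4.1 give $\delta^2\Gamma(\delta)\le C(\delta^2+J)$. By Theorem 3.1, $\Gamma(\delta)\le C(1+V(\delta))$.

*From a control to a scheme.* Put $\varepsilon_0=\delta^2(1+\hat\Gamma(\delta))$. A nearly optimal control for $\hat\Gamma(\delta)$ gives a linear system with $\operatorname{Av}\ell\le2\varepsilon_0$.

We first make its rotation bounded. Adjoin $d$ independent components to the noise, so that the frame is $([I,0],[I,0],Q)$ with $Q=[\delta A,0]$. Let $\Lambda=[I,0]$ when $|Q|\le1$, and $\Lambda=[0,I]$ otherwise. Then $(\Lambda,\Lambda,Q)$ is of linear type, $|Q\Lambda'|\le1$, and $|\Lambda-[I,0]|\le\sqrt{2d}\,|Q|$. By Theorem 4.1 and Lemma 4.1, there is a linear system of cost at most $C\varepsilon_0$ whose frame is $(I,I,Q)$, with a new antisymmetric $Q$ satisfying $|Q|\le1$.

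Now put
$$\Lambda_1=(I-\tfrac14QQ')^{1/2}-\tfrac12Q,\qquad\Lambda_2=(I-\tfrac14QQ')^{1/2}+\tfrac12Q.$$
The square root commutes with $Q$, so both matrices are orthogonal. Also $\Lambda_2-\Lambda_1=Q$ and $|\Lambda_i-I|\le|Q|$. Theorem 4.1 gives a nonlinear system with $x(0)=z(0)=0$ and cost at most $C\varepsilon_0$.

It remains to remove its drift control $u$. Put $x^-=x$ and $dw^-=\Lambda_1dW$. Apply Theorem 2.1 with
$$\hat y=x+z,\qquad d\hat w=\Lambda_2dW,\qquad\alpha=\delta/2,\qquad y(0)=0,\qquad\iota=\delta^2,$$
and call the result $(x^+,w^+)$. This is a scheme, with $D=z+e$. By (2.4), $\operatorname{Av}|e|\le C\varepsilon_0$. By (2.3),
$$J\le C\operatorname{Av}[|z|^2+|Q|^2+|e|]\le C\varepsilon_0.$$
Theorem 3.1 gives $V(\delta)\le C(1+\hat\Gamma(\delta))$. Q.E.D.

**Theorem 5.2.** *Assume* (A2.1)–(A2.3).

(a) *$V(\delta)=O(1/\delta)$.*

(b) *If $\Gamma(0)<\infty$, then $V(\delta)$ is bounded as $\delta\to0$. If $\Gamma(0)=\infty$, then $V(\delta)\to\infty$.*

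(c) *Let $1<p\le2$. If some control has $u=0$, $|A|\le C(1+|v|)$ and $\operatorname{Av}|v|^p<\infty$, then $V(\delta)=O(\delta^{p-2})$.*

**Proof.** By (4.4), the linear system which waits forever has cost at most $C\delta$. Thus $\Gamma(\delta)\le C/\delta$, which gives (a). For (c), use $\hat\Gamma$ and the inequality $|v|^2\wedge\delta^{-2}\le\delta^{p-2}|v|^p$.

For (b), note that $\Gamma(\delta)$ increases to a limit $\gamma\le\Gamma(0)$ as $\delta\downarrow0$. It suffices to show that $\Gamma(0)\le\gamma$ when $\gamma<\infty$.

For each $n$ choose a control with $\operatorname{Av}[|v|^2+|A|^2+n|u|]<\gamma+1/n$. Move the origin of time to an independent point, uniformly distributed on $[0,T_n]$. Since $x$ is stationary, this is again a control. If $T_n$ is large, then $E|v(0)|^2\le\gamma+1/n$ and
$$E\int_0^t(|v|^2+|A|^2+n|u|)ds\le t(\gamma+1/n),\qquad t\le n.$$
The projection in Lemma 4.1 preserves these bounds and puts all the controls on the canonical space of $(x(0),w)$.

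Along a subsequence, $(v(0),v,A)$ converges weakly in $L^2$ on bounded time intervals, while $u\to0$ in $L^1$. Equation (1.4) is affine in these variables, so the limit satisfies it with $u=0$. Weak lower semicontinuity gives $\Gamma(0)\le\gamma$. Q.E.D.

**Remark.** The rotation cannot be omitted from the criterion. Take $r=d=2$ and $b=-x+\alpha(1,0)'$, and let $\sigma(x)$ be the rotation through $\lambda$ times the first coordinate of $x$. With $A=0$ and $u=0$, $E|v(t)|^2$ grows exponentially if $\lambda^2>2$. The choice $A=-\sigma^{-1}\sigma_xv$ removes the noise from (1.4), so that $\Gamma(0)<\infty$.

In one dimension the order of (1.5) can be found explicitly. Let $v^\circ$ be the pathwise derivative, that is, the solution of (1.4) with $v(0)=0$, $A=0$ and $u=0$.

**Theorem 5.3.** *Assume* (A2.1), (A2.3) *and $r=d=1$. Then*
$$1+V(\delta)\asymp1+\operatorname{Av}\big[\,|v^\circ|^2\wedge\delta^{-2}\big].$$

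**Proof.** The upper bound follows from Theorem 5.1 and the definition of $\hat\Gamma$.

For the lower bound, take any control. Necessarily $A=0$. Let $\Theta(s,t)>0$ be the derivative of $x(t)$ with respect to $x(s)$. Its conditional expectation at time $s$ is the derivative of $P_{t-s}g$ for $g(x)=x$. By (3.1), this is at most $C\exp(-c(t-s))$. Since
$$v(t)-v^\circ(t)=\Theta(0,t)v(0)+\int_0^t\Theta(s,t)u(s)ds,$$
we get $\operatorname{Av}|v-v^\circ|\le C\operatorname{Av}|u|$. Now use $|v^\circ|^2\wedge\delta^{-2}\le2|v|^2+2|v-v^\circ|/\delta$ and Theorem 5.1. Q.E.D.

For example, suppose that $v^\circ$ has a limit law whose tail is of order $s^{-\kappa}$. Then $1+V(\delta)$ has order $\delta^{\kappa-2}$ if $\kappa<2$, order $\log(1/\delta)$ if $\kappa=2$, and order $1$ if $\kappa>2$.

## 6. Systems with Several Wells

We next show that $\Gamma(0)=\infty$ for a familiar class of systems in every dimension, and that the exponent in Theorem 5.2(a) cannot be improved in general.

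**A6.1.** *$d=r$, $b=-(U+\alpha U_1)_x$ and $\sigma=\sqrt{2\nu}\,I$. Conditions* (A2.1) *and* (A2.3) *hold, with $S=I$. The critical points of $U$ are nondegenerate. There are two local minima $a_+,a_-$ with $U_1(a_+)\ne U_1(a_-)$, and every other local minimum is strictly higher than both.*

**Theorem 6.1.** *Assume* (A6.1), *and let $0<\eta<1$. For each sufficiently small $\nu>0$ there is a $c>0$ such that $V(\delta)\ge c\,\delta^{\eta-1}$ for small $\delta$.*

**Proof.** Define $\rho$ by $4\rho=2^{-1/\eta}$. Write $\mu=\mu(0)$, $U_*=\max U(a_\pm)$ and $\Delta_*=U_*-\min U$.

*Step 1: The wells.* Choose levels $U_*<l_1<l_2$ close to $U_*$. Let $B_\pm^\circ\subset B_\pm$ be the components of $\{U<l_1\}$ and $\{U<l_2\}$ which contain $a_\pm$. For each other local minimum $a_i$, define $B_i^\circ\subset B_i$ in the same way, with levels just above $U(a_i)$.

The levels can be chosen so that the $B_i$ are disjoint and have no critical points on their boundaries, and so that $\{U<l_1\}=B_+^\circ\cup B_-^\circ$. Let $G$ be the complement of $\bigcup B_i^\circ$. For some $d_0>0$, each $B_i$ contains the $d_0$-neighborhood of $B_i^\circ$.

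The operator $-\mathcal L^0$ on $L^2(\mu)$ is unitarily equivalent to $-\nu\Delta+|U_x|^2/(4\nu)-\Delta U/2$. By the harmonic approximation theorem [14, Theorem 1.1], as $\nu\to0$ its $j$th eigenvalue tends to the $j$th smallest of the numbers
$$\sum_i\big[|\omega_i|(n_i+\tfrac12)-\tfrac12\omega_i\big].$$
Here $(\omega_i)$ is the Hessian spectrum at a critical point, and the $n_i$ are nonnegative integers. Zero occurs once for each local minimum. So, apart from that many eigenvalues, the spectrum lies above some $\lambda_0>0$ independent of small $\nu$.

Take a smooth cutoff function supported near each minimum and equal to one close to it, and normalize it in $L^2(\mu)$. These functions are orthonormal and vanish on $G$, and their Dirichlet forms tend to zero. Their span therefore approaches the low eigenspace. Consequently
$$\|I_GP_tI_G\|_{L^2(\mu)}\le\exp(-\lambda_0t)+o(1).$$
Fix $t$ with $\exp(-\lambda_0t)<\rho^2$.

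Let $\pi_n(\alpha)$ be the stationary probability, under $\alpha$, that $x(jt)\in G$ for $j=0,\dots,n$. For small $\nu$ we have $\pi_n(0)\le\mu(G)\rho^{2n}$. For fixed $\nu$, the stationary law on $[0,nt]$ under $\alpha$ has a density with respect to that under $0$. By the Gibbs formula and Girsanov's theorem, this density has $L^2$ norm at most $C\exp(C\alpha^2n)$, and it tends to $1$ as $\alpha\to0$. By Schwarz's inequality,
$$\pi_n(\alpha)\le C(2\rho)^n\ \text{ for small }\alpha,\qquad\pi_n(\alpha)\to\pi_n(0).\tag{6.1}$$

*Step 2: A function which is constant on the wells.* In time $t$ the gradient flow maps $\bar B_i$ into a compact subset of $B_i$. So for small $\nu$, $P_tI_{B_i}\ge3/4$ on $B_i$.

Let $H(s)=(-1)\vee(2s\wedge1)$. Consider the Borel functions $h$ with $|h|\le1$ which equal $1$ on $B_+$ and $-1$ on the other wells. The map $h\mapsto H(P_th)$ is monotone and preserves this class. Iterating it from the least member gives a member with
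$$h=H(P_th).\tag{6.2}$$
This is an analog of the stable patterns of reaction-diffusion equations [15].

By the Gibbs formula, the derivative of $\langle\mu(\alpha),h\rangle$ at $0$ is $-\operatorname{Cov}_\mu(h,U_1)/\nu$. Laplace's method gives
$$\operatorname{Cov}_\mu(h,U_1)=2\mu(B_+^\circ)\mu(B_-^\circ)[U_1(a_+)-U_1(a_-)+o(1)]+O\Big(\int_{U\ge l_1}(1+|x|)d\mu\Big).$$
The product of the two masses is at least $c\exp(-\Delta_*/\nu)$. The last integral, which bounds $\mu(G)$, is exponentially smaller. Put $K=\sup|(U_1)_x|\,(t/2\nu)^{1/2}$. For small $\nu$, which we now fix,
$$|\operatorname{Cov}_\mu(h,U_1)|/\nu>K\sum_{n\ge0}2^{n+1}\pi_n(0).\tag{6.3}$$

*Step 3: Any scheme.* Let $\mathcal F_s$ be the filtration of the scheme, and put $R(s)=|h(x^+(s))-h(x^-(s))|$. Since the scheme is nonanticipative,
$$E[h(x^\pm(s+t))\mid\mathcal F_s]=P_t^{\pm\delta/2}h(x^\pm(s)).$$
By Girsanov's theorem and Pinsker's inequality, $|P_t^{\pm\delta/2}h-P_th|\le K\delta/2$. Also, $R(s)=0$ if $x^-(s)\notin G$ and $|D(s)|<d_0$. Thus (6.2) gives
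$$R(s)\le2I_{\{|D(s)|\ge d_0\}}+2I_G(x^-(s))\big(E[R(s+t)\mid\mathcal F_s]+K\delta\big).$$

Iterate this $N$ times and average. The laws of the nondegenerate diffusions $x^\pm(s)$ converge in variation to their invariant measures. Hence
$$|\langle\mu(\delta/2)-\mu(-\delta/2),h\rangle|\le C2^NJ+K\delta\sum_{n<N}2^{n+1}\pi_n(-\delta/2)+2^{N+1}\pi_{N-1}(-\delta/2).$$
By (6.1), (6.3) and dominated convergence, for small $\delta$ and every $N\ge1$,
$$c\delta\le C2^NJ+C(4\rho)^N.$$
Take the least $N$ for which the last term is at most $c\delta/2$. Then $2^N\le C\delta^{-\eta}$, and so $J\ge c\delta^{1+\eta}$. Theorem 3.1 completes the proof. Q.E.D.

## 7. Comparison with the Likelihood Ratio Method

Assume (A2.1)–(A2.3), and suppose that $\alpha$ enters only $b_2$, so that the likelihood ratio exists. Let $k$ be bounded, with three bounded continuous derivatives. As in [1], put
$$Z(L)=\int_0^L(\sigma_2^{-1}b_{2,\alpha})'dw.$$
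For $x(0)=0$, the estimator $k(x(L))Z(L)$ has variance $O(L)$. Its mean is $\int_0^LP_{L-s}g_s(0)ds$, where $g_s=b_\alpha'(P_sk)_x$.

By the proof of Lemma 3.2, $g_s$ and its Lipschitz constant decay exponentially in $s$. By (3.1), the mean is therefore within $C\exp(-cL)$ of $\langle\mu(0),b_\alpha'\varphi_x\rangle$, with $\varphi$ as in that proof. This is the desired derivative, since
$$\langle\mu(\alpha)-\mu(0),k\rangle=\langle\mu(\alpha),(\mathcal L^\alpha-\mathcal L^0)\varphi\rangle.$$
Averaging $T/L$ independent runs, with $L$ a large multiple of $\log T$, gives mean square error $O(T^{-1}\log^2T)$. Centering and weighting can improve this simple estimator; see [1], [16].

For central differences, the customary figure of merit adds a squared bias $\delta^4$ to the asymptotic variance. For the best scheme it is
$$\mathcal E(T)=\inf_{\delta\le\delta_0}[\delta^4+V(\delta)/T],$$
with $\delta_0$ small and fixed. We use $\mathcal E$ as a criterion, and do not claim it as a finite sample error bound. By this criterion, Theorems 5.1 and 5.2 give the following rule for nonanticipative schemes.

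1. $\mathcal E(T)=O(1/T)$ if and only if the linear-quadratic value $\Gamma(0)$ is finite.
2. If $\Gamma(\delta)\ge c\delta^{-\gamma}$ for some $\gamma>0$, then $\mathcal E(T)\ge cT^{-4/(4+\gamma)}$. The likelihood ratio bound is then smaller by a power of $T$, however the two noises are correlated.
3. In all cases $\mathcal E(T)=O(T^{-4/5})$. By Theorem 6.1, no larger exponent is valid for the whole class.

The statements about $\mathcal E$ remain true when $\alpha$ enters $b_1$ or $\sigma$, where the likelihood ratio of [1] need not exist.
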